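# Nodes and Weights That Nearly Diagonalize a Linear Operator Equation with Trace-Class Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the right side of an ill-posed equation $\mathcal Kf=g$ is measured at $n$ nodes with white errors, and let $\lambda_\nu$ be the eigenvalues of the kernel $Q$ of $\mathcal K\mathcal K^*$. Regularization methods are commonly analyzed as if a rotation of the data gave the eigenfunction coefficients of $g$ plus white noise. We show that the design can be chosen to make this nearly true. For every trace-class $Q$ on a probability space there are $n$ nodes, weights, and an orthogonal matrix for which the total squared error in the rotated means is at most $C\|f\|^2\sum_{\nu>c\sqrt n}\lambda_\nu$. For each eigenvalue sequence this is best possible in the worst case over kernels, apart from the values of $C$ and $c$. With equal weights the error can be kept bounded if $Q$ is bounded, and made to tend to zero if $Q$ is continuous on a compact metric space. When the error tends to zero, the errors are normal with known variance, and $\|f\|$ is bounded, the sampled equation is asymptotically equivalent to the Gaussian sequence model. We prove that the designs exist but give no efficient algorithm.

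## 1. Introduction.

Our subject is the equation

$$(\mathcal Kf)(t)\equiv\langle\eta_t,f\rangle=g(t),\qquad t\in T.\tag{1.1}$$

Here $(T,\mu)$ is a probability space, $f$ lies in a real separable Hilbert space $\mathcal H$, and $t\mapsto\eta_t\in\mathcal H$ is measurable. Integral equations of the first kind are the main example. Throughout, the kernel $Q(s,t)=\langle\eta_s,\eta_t\rangle$ has infinite rank and is of trace class, that is, $\int Q(t,t)\,d\mu<\infty$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ and $\phi_1,\phi_2,\dots$ be its eigenvalues and orthonormal eigenfunctions. Put

$$g_\nu=\int g\phi_\nu\,d\mu,\qquad \|g\|^2=\sum g_\nu^2,\qquad \|g\|_Q^2=\sum g_\nu^2/\lambda_\nu .$$

Thus $\|g\|_Q$ is the least norm of a solution of (1.1).

A *design* consists of nodes $t_1,\dots,t_n$, not necessarily distinct, and weights $w_j\ge0$ with sum one. The data are

$$y_j=\sqrt{nw_j}\,g(t_j)+\epsilon_j,\qquad j=1,\dots,n,\tag{1.2}$$

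with uncorrelated errors of mean zero and variance $\sigma^2$. Equal weights give the usual model $y_j=g(t_j)+\epsilon_j$. In general $w_j$ is the share of the measuring effort spent at $t_j$. One would like to replace (1.2) by the *sequence model*

$$Y_\nu=\sqrt n\,g_\nu+\epsilon_\nu,\qquad \nu=1,2,\dots.\tag{1.3}$$

Wahba's analysis of generalized cross-validation [25] makes this replacement through three approximations: i) the rotated values of $g$ are close to $\sqrt n g_\nu$; ii) the sampled eigenfunctions are nearly orthonormal; iii) the matrix $(Q(t_j,t_k))$ has eigenvalues close to $n\lambda_\nu$. These are hypotheses in [25], whose Section 4 suggests that the theory extends to trace-class kernels on any index set where their analogues hold. Much later theory simply starts from (1.3) [6, 17]; see [13] for an equation whose discretization is worked out explicitly. We ask whether every equation has a design that justifies the replacement, and how accurately.

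Brown and Low [5], Reiß [22] and Kroll [16] prove equivalence of (1.2) and (1.3) for smoothness classes, using regular grids or spherical designs. A general kernel has no such geometry. Sparsification theorems [3, 7, 9, 19] do apply to a general kernel with $Q(t,t)\le\kappa$. For one $\varepsilon\in(0,1]$ fixed in advance, they give bounds of the type

$$\big|\|g\|_w^2-\|g\|^2\big|\le\varepsilon\|g\|^2+\frac{C\kappa}{\varepsilon n}\|g\|_Q^2,\qquad \|g\|_w^2\equiv\sum w_jg(t_j)^2 .$$

Our question requires one design that serves all $\varepsilon$ at once, with $\kappa$ replaced by a quantity tending to zero.

**Definition.** The *distortion* of a design is

$$\delta=\sqrt n\sup_{\|g\|_Q\le1}\big|\,\|g\|_w-\|g\|\,\big| .$$

Section 2 shows that $\delta$ is, within a factor 3, the least error with which a rotation takes the means in (1.2) to those in (1.3). It also controls analogues of i)–iii). Below, $C$ and $c$ denote positive absolute constants that may change from line to line. In brief, we prove the following.

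**Theorem 1.** *With equal weights one can achieve $\delta^2\le C\sup_tQ(t,t)$. If $T$ is a compact metric space and $Q$ is continuous, one can achieve $\delta\to0$.*

**Theorem 2.** *With weights, every trace-class kernel has a design with $\delta^2\le C\sum_{\nu>c\sqrt n}\lambda_\nu$.*

**Theorem 3.** *For every eigenvalue sequence and every $n$, some continuous kernel on $[0,1]$ with these eigenvalues has $\delta^2\ge c\sum_{\nu>C\sqrt n}\lambda_\nu$ for all designs.*

For $\lambda_\nu\asymp\nu^{-2m}$ with $m>1/2$, the best distortion that can be guaranteed therefore has exact order $n^{-(2m-1)/4}$.

We obtain the nodes by repeatedly thinning a large design, as in [20, 21]. The signing principle in Lemma 1 is due to Guo, Fang and Lu [12], and its proof follows Karingula and Lovett [14]. Akbas and Sra [1] combined this principle with determinant weights to balance matrices, and Lemmas 2 and 3(a) should be regarded as variants of that idea. These three preprints are cited from memory, so we prove everything we need from them.

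## 2. The rotation of the data. The choice of signs.

Let $f_\nu\in\mathcal H$ be the orthonormal singular vectors, so that $\mathcal Kf_\nu=\sqrt{\lambda_\nu}\phi_\nu$. We delete a null set from $T$ so that $\eta_t=\sum\sqrt{\lambda_\nu}\phi_\nu(t)f_\nu$ for every $t$. For continuous $Q$ on a compact metric space, it suffices to restrict to the support of $\mu$. Let $\mathcal H_Q$ be the range of $\mathcal K$, with norm $\|\cdot\|_Q$.

Total variation distance means $\sup_A|P(A)-P'(A)|$. The *Le Cam distance* $\Delta$ between two models is the infimum of the numbers $a$ such that each model can be carried to within total variation $a$ of the other, uniformly over $\|f\|\le1$, by a randomization that does not depend on $f$.

**Proposition 1.** *For a design of distortion $\delta$ there is an orthogonal $n\times n$ matrix $\Gamma$, depending only on the design and the kernel, with the following properties.*

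*(i) For $g\in\mathcal H_Q$, the vector $\tilde g=\Gamma(\sqrt{nw_j}\,g(t_j))_j$ satisfies*

$$\sum_{\nu\le n}(\tilde g_\nu-\sqrt n g_\nu)^2+n\sum_{\nu>n}g_\nu^2\le9\delta^2\|g\|_Q^2 .$$

*No orthogonal matrix allows a constant smaller than $\delta^2$ here.*

*(ii) Row $\nu$ of $\Gamma$ is within distance $3\delta/\sqrt{n\lambda_\nu}$ of $(\sqrt{w_j}\phi_\nu(t_j))_j$.*

*(iii) The decreasing eigenvalues $\lambda_{\nu n}$ of $(n\sqrt{w_jw_k}\,Q(t_j,t_k))$, extended by zeros, satisfy $|\sqrt{\lambda_{\nu n}}-\sqrt{n\lambda_\nu}|\le\delta$.*

*(iv) For independent normal errors, the law of $\Gamma y$ is within total variation $2\delta\|f\|/\sigma$ of that of $(Y_1,\dots,Y_n)$. If $\sigma$ is known, the Le Cam distance between (1.2) and (1.3) is at most $2\delta/\sigma$.*

**Proof.** Define $S,D:\mathcal H_Q\to\mathbb R^n$ by $Sg=(\sqrt{nw_j}g(t_j))_j$ and $Dg=(\sqrt ng_\nu)_{\nu\le n}$. The max–min formula for singular values gives (iii). In particular $n\lambda_{n+1}\le\delta^2$, so

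$$n\sum_{\nu>n}g_\nu^2\le\delta^2\|g\|_Q^2,\qquad \big||Sg|-|Dg|\big|\le2\delta\|g\|_Q.\tag{2.1}$$

We may work on the finite-dimensional orthogonal complement of $\ker S\cap\ker D$.

We use an identity of Fuchs and Caves [10]: for positive semidefinite matrices $A,B$ there is an orthonormal basis in which

$$\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}=\sum_k\sqrt{A_{kk}B_{kk}} .$$

For invertible $A,B$, take an eigenbasis of the positive solution $G$ of $GAG=B$. Both sides then equal $\operatorname{tr}AG$. The general case follows by compactness of the orthogonal group.

Let $\Pi\ge0$ have trace one. Apply the identity to $A=\Pi^{1/2}S^*S\Pi^{1/2}$ and $B=\Pi^{1/2}D^*D\Pi^{1/2}$. Its left side is then the nuclear norm of $S\Pi D^*$. If $h_k$ are the images of the basis vectors under $\Pi^{1/2}$, we get

$$\min_{\|U\|\le1}\operatorname{tr}\Pi(S^*S+D^*D-2D^*US)=\sum_k(|Sh_k|-|Dh_k|)^2\le4\delta^2 .$$

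The trace is affine in each of $U$ and $\Pi$. By the minimax theorem, one contraction $U$ serves all $\Pi$. Taking $\Pi$ of rank one gives

$$|USg-Dg|^2+\langle(I-U^*U)Sg,Sg\rangle\le4\delta^2\|g\|_Q^2 .$$

Write $U=\Gamma P$ with $\Gamma$ orthogonal and $0\le P\le I$. Since $(I-P)^2\le I-P^2$, the second term is at least $|\Gamma Sg-USg|^2$. Hence $|\Gamma Sg-Dg|^2\le8\delta^2\|g\|_Q^2$. With (2.1) this proves the bound in (i). The converse in (i) is the triangle inequality, and (ii) is the case $g=\phi_\nu$.

For (iv), append independent $N(0,\sigma^2)$ variables to $\Gamma y$. The resulting model is equivalent to (1.2). It differs from (1.3) by a shift of length at most $3\delta\|f\|$, and hence by at most $3\delta\|f\|/(\sigma\sqrt{2\pi})$ in total variation. ∎

The matrix $\Gamma$ plays the part of the discrete Fourier transform. It need not be the eigenvector matrix used in [25]. Part (iv) applies to every statistic of $\Gamma y$, including the cross-validation function (2.8a) of [25], its minimizer, and the correspondingly filtered solution.

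We now turn to the tools for thinning a design.

**Lemma 1** ([12, 14]). *Let $P$ be a compactly supported probability measure with mean $\bar x$, carried by a closed convex set $F\subset\mathbb R^d$. Suppose that $P$ is within total variation $1/3$ of its translate by $6v_j$, for $j=1,\dots,M$. Then $\bar x+\sum s_jv_j\in F$ for some signs $s_j=\pm1$.*

**Proof.** We use induction on $M$, in all dimensions at once. The case $M=0$ is clear. Put $v=3v_M$, and let $P_\pm$ be the translates of $P$ by $\pm v$. Define a probability measure $P'$ on $\mathbb R^{d+1}$ by placing $\frac12(P_+\vee P_-)$ at height 0 and $\frac12(P_+\wedge P_-)$ at height 1. Its mean is $(\bar x,\bar b)$ with $\bar b\ge1/3$.

The inequality

$$|a\vee b-a'\vee b'|+|a\wedge b-a'\wedge b'|\le|a-a'|+|b-b'|$$

shows that $P'$ satisfies the hypothesis for the vectors $(v_j,0)$, $j<M$.

Let $F'$ be the set of $(x,b)$ such that $x+Jv\subset F$ for some closed interval $J\subset[-1,1]$ of length $2b\ge0$. This set is closed and convex, and it carries $P'$. By induction, $(\bar x+\sum_{j<M}s_jv_j,\bar b)\in F'$ for some signs. The corresponding interval has length at least $2/3$, so it contains $1/3$ or $-1/3$. This supplies $s_M$. ∎

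Let $\gamma$ be standard normal measure on $\mathbb R^M$. For an open convex set $K$ and numbers $\omega_j>0$, define

$$\Lambda_\omega(K)=\inf\sum_j\omega_j\int(\partial_j\psi)^2d\gamma .\tag{2.2}$$

The infimum is over Lipschitz $\psi$ with compact support in $K$ and $\int\psi^2d\gamma=1$. By truncation, one may also use $C^1$ functions that vanish off $K$ and, with their gradients, grow polynomially.

Let $Z_j(s)$ be independent centered stationary Gaussian processes with covariances $e^{-\omega_j|s-s'|}$. Then

$$\Lambda_\omega(K)=-\lim_{L\to\infty}L^{-1}\log\Pr\{Z(s)\in K,\ 0\le s\le L\}.\tag{2.3}$$

Indeed, the process killed on leaving $K$ has a symmetric, positivity-preserving semigroup $P_L$ whose Dirichlet form is the closure of the form in (2.2) [11, §4.4]. The probability in (2.3) is $\langle1,P_L1\rangle\le e^{-L\Lambda_\omega(K)}$. It is also at least $\|\psi\|_\infty^{-2}\langle\psi,P_L\psi\rangle$, and Jensen's inequality in the spectral representation gives the matching lower bound.

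Centered Gaussian measures are log-concave [4]. They also satisfy Royen's inequality $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ for symmetric convex sets [24], which passes to the events in (2.3) by monotone limits. Consequently:

**(A)** If $\{(x,y):x\in K_y\}$ is open and convex, then $y\mapsto\Lambda_\omega(K_y)$ is convex.

**(B)** If $K,K'$ are open, symmetric and convex, then $\Lambda_\omega(K\cap K')\le\Lambda_\omega(K)+\Lambda_\omega(K')$.

**Lemma 2.** *Let $u_1,\dots,u_M\in\mathbb R^d$ satisfy $\sum|u_j|^2u_ju_j'\le I$, and put $X(\xi)=\sum\xi_ju_ju_j'$. Then*

$$\Lambda_\omega\{\xi:\|X(\xi)\|_{\rm op}<8\}\le4\sum\omega_j|u_j|^4 .$$

**Proof.** Let $\Omega=\{\xi:X(\xi)<I\}$. Let $\psi$ be proportional to $\det(I-X)^2\,1_\Omega$, with $\int\psi^2d\gamma=1$, and write $E$ for expectation under $\psi^2\gamma$. Fix $v\in\mathbb R^d$, and on $\Omega$ put

$$R=(I-X)^{-1},\qquad a_j=u_j'Ru_j\ge0,\qquad H_j=(v'Ru_j)^2 .$$

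Then $\partial_j\psi=-2a_j\psi$ and $\partial_jH_j=2a_jH_j$. On $\Omega$, both $\psi^2$ and $H_j\psi^2$ are polynomials that vanish on the boundary. Gaussian integration by parts therefore gives

$$E\xi_j=-4Ea_j,\qquad E\xi_jH_j=-2Ea_jH_j\le0 .$$

Now $\sum\xi_jH_j=v'RXRv=|Rv|^2-v'Rv$. Hence $E|Rv|^2\le Ev'Rv\le|v|(E|Rv|^2)^{1/2}$, so $E|Rv|^2\le|v|^2$. Taking $v=u_j$ gives $Ea_j^2\le|u_j|^4$. With $\bar\xi=E\xi$ we conclude that

$$\int(\partial_j\psi)^2d\gamma\le4|u_j|^4,\qquad -X(\bar\xi)\le4I.\tag{2.4}$$

To bound $X$ on both sides we average over translates, as Lieb does in [18]. Put

$$\Psi(x,y)=\psi\Big(\frac{y+x}{\sqrt2}\Big)\psi\Big(\frac{y-x}{\sqrt2}\Big),\qquad K_y=\Big\{x:\frac{y\pm x}{\sqrt2}\in\Omega\Big\}.$$

By rotation invariance, $\Psi^2(\gamma\otimes\gamma)$ is a probability measure under which $y$ has mean $\bar y=\sqrt2\,\bar\xi$. Also

$$\iint(\partial_{x_j}\Psi)^2d\gamma\,d\gamma=\int(\partial_j\psi)^2d\gamma-\Big(\int\psi\,\partial_j\psi\,d\gamma\Big)^2\le4|u_j|^4 .$$

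Using $\Psi(\cdot,y)$ as a trial function on $K_y$ shows that the mean of $\Lambda_\omega(K_y)$ is at most $4\sum\omega_j|u_j|^4$. By (A) and Jensen's inequality, the same bound holds for $\Lambda_\omega(K_{\bar y})$. On $K_{\bar y}$, (2.4) gives $\pm X(x)<\sqrt2(I-X(\bar\xi))<8I$. ∎

We also use a theorem of Rothvoss [23]. There is an absolute constant $c_0\in(0,1)$ with the following property. Let $W\subset\mathbb R^M$ be a subspace of codimension at most $c_0M$. Every closed symmetric convex subset of $W$ whose standard normal measure in $W$ is at least $e^{-c_0M}$ contains a point of $[-1,1]^M$ with at least $c_0M$ coordinates equal to $\pm1$.

**Lemma 3.** *Let $x_1,\dots,x_M$ be vectors of length at most one in a Hilbert space. Consider the condition*

$$\Big|\sum\xi_j\langle x_j,h\rangle^2\Big|\le C|h|\Big(\sum\langle x_j,h\rangle^2\Big)^{1/2}\quad\text{for all }h.\tag{2.5}$$

*(a) Let $M$ be even, and let $z_1,\dots,z_M\in\mathbb R^d$ have Euclidean length at most one. Let $\|\cdot\|_*$ be any norm on $\mathbb R^d$, and put $r=2E\|G\|_*$ with $G$ standard normal. Then some $\xi\in\{\pm1\}^M$ satisfies (2.5), $\sum\xi_j=0$ and $\|\sum\xi_jz_j\|_*\le Cr$.*

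*(b) Every subspace of $\mathbb R^M$ of codimension at most $c_0M$ contains a point $\xi\in[-1,1]^M$ that satisfies (2.5) and has at least $c_0M/2$ coordinates equal to $-1$.*

The last bound in (a), taken alone, is Banaszczyk's theorem [2].

**Proof.** Work in the span of the $x_j$. Put

$$A=\sum x_jx_j',\qquad B_k=2^{-k}A+2^kI,\qquad u_{jk}=B_k^{-1/2}x_j .$$

Then $|u_{jk}|^2\le2^{-k}$ and $\sum_j|u_{jk}|^2u_{jk}u_{jk}'\le I$. Fix an absolute integer $k_0$ with $\sum_{k\ge k_0}4^{1-k}\le c_0/2$, and let

$$K=\Big\{\xi:\ \Big\|\sum_j\xi_ju_{jk}u_{jk}'\Big\|_{\rm op}<8\ \text{ for }k_0\le k\le k_0+M\Big\}.$$

Lemma 2 and (B) give

$$\Lambda_\omega(K)\le\tfrac12c_0\sum\omega_j.\tag{2.6}$$

Every $\xi\in120\bar K\cap[-1,1]^M$ satisfies (2.5). To see this, let $|h|=1$ and $a^2=h'Ah\le M$. If $a<2^{k_0}$, the left side of (2.5) is at most $a^2\le2^{k_0}a$. Otherwise choose $k$ with $2^k\le a<2^{k+1}$. The left side is then at most $960\,h'B_kh\le2880a$.

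*Part (b).* For a trial function $\psi$ on $K$, Jensen's inequality and the logarithmic Sobolev inequality [4] give

$$-\log\gamma(K)\le\int\psi^2\log\psi^2\,d\gamma\le2\int|\nabla\psi|^2d\gamma .$$

So (2.6) implies $\gamma(K)\ge e^{-c_0M}$. The normal measure of a section of $K$ parallel to the given subspace is an even, log-concave function of its position. The central section therefore has measure at least $\gamma(K)$. Apply Rothvoss's theorem to its closure, and change the sign of $\xi$ if necessary.

*Part (a).* For a compactly supported Lipschitz density $p$, put $V_v(p)=\frac12\int|\partial_vp|$. This bounds the total variation distance between $p$ and its translate by $v$. If $p\,dx=\psi^2d\gamma$, then Cauchy–Schwarz and integration by parts give

$$V_v(p)^2\le\int\big(\partial_v\psi-\tfrac12\langle x,v\rangle\psi\big)^2d\gamma\le\int(\partial_v\psi)^2d\gamma+\tfrac12|v|^2.\tag{2.7}$$

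Let $e_j$ be the coordinate vectors. By (2.6) and (2.7), for every positive $\omega$ some density on $K$ has $\sum\omega_jV_{e_j}^2\le2\sum\omega_j$.

We claim that one density $p_1$ on $K$ has $V_{e_j}<2$ for all $j$. Suppose not. Each $V_{e_j}^2$ is convex in $p$, so separation gives $\omega\ge0$ with $\sum\omega_j=1$ and $\sum\omega_jV_{e_j}(p)^2\ge4$ for all $p$. Adding $1/(2M)$ to each $\omega_j$ contradicts the preceding paragraph. By symmetrizing, we may take $p_1$ even.

On $\mathbb R^d$, let $p_2\,dz$ be proportional to $\chi^2d\gamma$, where $\chi(z)=(1-\|z\|_*/r)_+$. We have $\int\chi^2d\gamma\ge(\int\chi\,d\gamma)^2\ge1/4$. Conditioning $G$ on $\langle G,z_j\rangle$ shows that $\|z_j\|_*\le\sqrt{\pi/2}\,E\|G\|_*\le r$. Thus $|\partial_{z_j}\chi|\le1$, and (2.7) gives $V_{z_j}(p_2)\le3$.

Let $P$ be the product of $p_1$, $p_2$ and the uniform law on $[-1,1]$. It has mean zero. Translation by $(e_j,z_j,1)/20$ moves it by at most $(2+3+\frac12)/20<\frac13$ in total variation. Lemma 1 yields signs with

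$$\xi\in120\bar K,\qquad\Big\|\sum\xi_jz_j\Big\|_*\le120r,\qquad\Big|\sum\xi_j\Big|\le120 .$$

Change at most 60 signs to make $\sum\xi_j=0$. Each change adds at most 2 to the constant in (2.5), and at most $2r$ to the norm. ∎

Lemma 3 will be used in the following way. Let $x(\cdot)$ map $T$ into a Hilbert space, and suppose that $w_j|x(t_j)|^2\le b^2$ for $j$ in a set $J$. Apply the lemma to the vectors $\sqrt{w_j}\,x(t_j)/b$, $j\in J$. Put $w_j'=(1+\xi_j)w_j$ on $J$, and leave the other weights unchanged. For $g=\langle x(\cdot),h\rangle$, (2.5) gives $|\|g\|_{w'}^2-\|g\|_w^2|\le Cb|h|\,\|g\|_w$. Hence

$$\big|\,\|g\|_{w'}-\|g\|_w\big|\le Cb|h|.\tag{2.8}$$

The errors of successive thinnings therefore simply add.

## 3. Asymptotic properties of the best equally weighted nodes.

Put

$$\rho_N=\sup_t\sum_{\nu\le N}\phi_\nu(t)^2,\qquad\kappa_N=\sup_t\sum_{\nu>N}\lambda_\nu\phi_\nu(t)^2 .$$

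**Theorem 1.** *Suppose $\kappa=\sup_tQ(t,t)<\infty$. Let $\delta_n$ be the infimum of the distortion over designs with $n$ nodes and equal weights.*

*(a) $\delta_n\le C\sqrt\kappa$ for every $n$.*

*(b) If $T$ is a compact metric space, $\mu$ is a Borel measure and $Q$ is continuous, then $\delta_n\to0$.*

*(c) Suppose that $\lambda_\nu\le A\nu^{-2m}$ and $\rho_N\le AN$ for all $\nu$ and $N$. Then, with constants depending only on $A$ and $m$,*

$$\delta_n=\begin{cases}O(n^{-(2m-1)/4}),&1/2<m<3/2,\\ O(n^{-1/2}\log n),&m=3/2,\\ O(n^{-1/2}),&m>3/2.\end{cases}$$

The proof treats the first eigenfunctions separately from the rest. Given $N\ge1$ and $\theta\ge\lambda_{N+1}$, write $g=g^{\rm lo}+g^{\rm hi}$ with $g^{\rm lo}=\sum_{\nu\le N}g_\nu\phi_\nu$. Define

$$x(t)=\big(\sqrt\theta\phi_1(t),\dots,\sqrt\theta\phi_N(t),\sqrt{\lambda_{N+1}}\phi_{N+1}(t),\dots\big)\in\ell_2.\tag{3.1}$$

Then $g=\langle x(\cdot),h\rangle$ for a vector $h$ of squared length

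$$|g|_\theta^2\equiv\|g^{\rm lo}\|^2/\theta+\|g^{\rm hi}\|_Q^2 .$$

For a given design, let $\mathcal E(g,g')=\sum w_jg(t_j)g'(t_j)-\int gg'\,d\mu$.

**Lemma 4.** *Suppose that for all $g\in\mathcal H_Q$,*

$$\big|\,\|g\|_w-\|g\|\,\big|\le\alpha|g|_\theta,\qquad|\mathcal E(g^{\rm lo},g^{\rm lo})|\le\beta\|g^{\rm lo}\|\,\|g^{\rm lo}\|_Q .$$

*Then $\delta\le\sqrt n\,(\beta+7\alpha+2\alpha^2/\sqrt\theta)$.*

**Proof.** The first hypothesis and the inequality $\|g\|\le\sqrt\theta\,|g|_\theta$ give

$$|\mathcal E(g,g)|\le2\alpha\|g\|\,|g|_\theta+\alpha^2|g|_\theta^2\le(2\alpha\sqrt\theta+\alpha^2)|g|_\theta^2 .$$

Since $\mathcal E$ is symmetric, the last constant also bounds it as a bilinear form. For $\|g\|_Q\le1$ it follows that

$$|\mathcal E(g^{\rm lo},g^{\rm hi})|\le(2\alpha+\alpha^2/\sqrt\theta)\|g\|,\qquad|\mathcal E(g^{\rm hi},g^{\rm hi})|\le2\alpha\|g\|+\alpha^2 .$$

Thus $|\mathcal E(g,g)|\le L\|g\|+\alpha^2$, where $L=\beta+6\alpha+2\alpha^2/\sqrt\theta$. Finally, for $a,b\ge0$, the inequality $|a^2-b^2|\le Lb+\alpha^2$ implies $|a-b|\le L+\alpha$. ∎

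**Proof of Theorem 1.** Let $x(\cdot)$ be a measurable map into a separable Hilbert space with $|x(t)|\le B$. Let $z:T\to\mathbb R^d$ be measurable with $|z(t)|\le1$, and let $\|\cdot\|_*$ and $r$ be as in Lemma 3. We first show that some $n$ equally weighted nodes satisfy, for all $g=\langle x(\cdot),h\rangle$,

$$\big|\,\|g\|_w-\|g\|\,\big|\le\frac{CB}{\sqrt n}|h|,\qquad\Big\|\frac1n\sum z(t_j)-\int z\,d\mu\Big\|_*\le\frac{Cr}n.\tag{3.2}$$

Draw $2^kn$ independent points from $\mu$. As $k\to\infty$, the sample mean of $x\otimes x$ converges in probability in Hilbert–Schmidt norm, and the sample mean of $z$ converges as well. So for large $k$ some such design has errors below the two bounds in (3.2).

Now halve this design $k$ times by Lemma 3(a). By (2.8), the step from $M$ to $M/2$ nodes adds at most $CB|h|/\sqrt M$ to the first error. It adds at most $Cr/M$ to the second. Summing over $M=2n,4n,\dots$ proves (3.2).

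Taking $x(t)=\eta_t$ and $z=0$ proves (a).

Next let $N=2^p-1\ge1$ satisfy $\rho_N\le n$. Use (3.1) with $\theta=\max(\lambda_{N+1},\kappa_N/\rho_N)$. Then $|x(t)|^2\le2\theta\rho_N$. So (3.2) gives the first hypothesis of Lemma 4 with

$$\alpha=C\sqrt{\theta\rho_N/n}\le C\sqrt\theta .$$

We choose $z$ to secure the second hypothesis. For $0\le l<p$, put $N_l=2^{l+1}-1$ and $Z_l(t)=(\phi_\nu(t)\phi_{\nu'}(t))_{\nu,\nu'\le N_l}$. The Hilbert–Schmidt norm of $Z_l(t)$ is at most $\rho_{N_l}$. Set

$$b_l=(2^l\lambda_{2^l})^{1/2}\rho_{N_l},\qquad b=\sum_{l<p}b_l,\qquad a_l=\sqrt{b_l/b}\,\big/\rho_{N_l},$$

$$z(t)=(a_lZ_l(t))_{l<p},\qquad\|(U_l)\|_*^2=\sum_l\lambda_{2^l}a_l^{-2}\|U_l\|_{\rm op}^2 .$$

Then $|z(t)|\le1$. A standard normal $k\times k$ matrix has expected squared operator norm at most $Ck$, so $r\le Cb$. Writing $\varepsilon_l=\|n^{-1}\sum_jZ_l(t_j)-I\|_{\rm op}$, we obtain from (3.2)

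$$\Big(\sum_l\lambda_{2^l}\varepsilon_l^2\Big)^{1/2}\le Cb/n .$$

Let $g^l$ be the part of $g$ with $2^l\le\nu\le N_l$. Then $\|g^l\|\le\lambda_{2^l}^{1/2}\|g^l\|_Q$, and

$$|\mathcal E(g^{\rm lo},g^{\rm lo})|=\Big|\sum_l\mathcal E\Big(g^l,\;g^l+2\sum_{k<l}g^k\Big)\Big|\le2\|g^{\rm lo}\|\sum_l\varepsilon_l\|g^l\|\le\frac{Cb}n\|g^{\rm lo}\|\,\|g^{\rm lo}\|_Q .$$

Lemma 4 now gives

$$\delta_n\le C(\kappa_N+\lambda_{N+1}\rho_N)^{1/2}+\frac C{\sqrt n}\sum_{l<p}b_l.\tag{3.3}$$

In case (b), Mercer's theorem gives $\kappa_N\to0$. For $L\le N$ we have $\lambda_{N+1}\rho_N\le\lambda_{N+1}\rho_L+\kappa_L$, so $\lambda_{N+1}\rho_N\to0$ as well. Let $n\to\infty$ and then $N\to\infty$ in (3.3).

In case (c), summing over dyadic blocks gives $\kappa_N+\lambda_{N+1}\rho_N=O(N^{1-2m})$. Also $b_l=O(2^{l(3/2-m)})$. Take $N\asymp\sqrt n$, which satisfies $\rho_N\le n$ for large $n$. ∎

Two examples show the limits of equal weights.

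First, boundedness alone does not give (b). Take $T=\{1,2,\dots\}$, $\mu\{k\}=2^{-k}$ and $Q(s,t)=1_{s=t}$. Testing with the indicator of the point $k$ for which $1/4<n2^{-k}\le1/2$ gives $\delta_n\ge1/4$ for every $n$.

Second, the order $n^{-1/2}$ in (c) cannot be improved. Take the Walsh functions on $[0,1)$ as eigenfunctions, with $\lambda_\nu=\nu^{-2m}$. For odd $n$, the indicator $g$ of $[0,\frac12)$ has $\sqrt n\,|\|g\|_w-\|g\||\ge1/(4\sqrt n)$.

## 4. Generalizations to weighted nodes.

With weights, no condition on the eigenfunctions is needed. Write $\tau_a=\sum_{\nu>a}\lambda_\nu$.

**Theorem 2.** *For every trace-class kernel and every $n$ there is a design with $\delta^2\le C\tau_{c\sqrt n}$. In particular, for independent normal errors of known variance, the Le Cam distance between (1.2) and (1.3) tends to zero along these designs.*

**Proof.** Let $c_1=\sqrt{c_0}/2$, $c=c_1/4$ and $N=\lfloor c_1\sqrt n\rfloor$. If $N<2$, put all the weight on a point with $Q(t,t)\le\tau_0$. Then $\delta^2\le n\tau_0\le C\tau_0$, which suffices because $c\sqrt n<1$.

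Suppose $N\ge2$. Use (3.1) with $\theta=\max(\lambda_{N+1},\tau_N/N)$, so that $\int|x|^2d\mu\le2N\theta$. Every design in the construction will integrate the functions

$$1,\qquad|x|^2,\qquad\phi_\nu\phi_{\nu'}\quad(\nu\le\nu'\le N)\tag{4.1}$$

exactly. There are at most $2N^2\le c_0n/2$ of them.

The mean of an integrable random vector in finite dimensions lies in the convex hull of its range. So for each $L\ge N$, some finite design integrates exactly the function $\sum_{\nu>L}\lambda_\nu\phi_\nu^2$ and all $\phi_\nu\phi_{\nu'}$ with $\nu,\nu'\le L$. This design is exact on (4.1). Splitting $g$ at index $L$ shows that

$$\big|\,\|g\|_w-\|g\|\,\big|\le2\sqrt{\tau_L}\,|g|_\theta .$$

Start from such a design with $\tau_L\le N\theta/n$.

Suppose the current design has $M>n$ positive weights. Since $\sum w_j|x(t_j)|^2\le2N\theta$, there is a set $J$ of at least $M/2$ of its nodes with $w_j|x(t_j)|^2\le4N\theta/M$. Impose the conditions $\sum_{j\in J}\xi_jw_jF(t_j)=0$ for all $F$ in (4.1). They define a subspace of codimension at most $c_0|J|$.

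Lemma 3(b) now gives new weights that are nonnegative and still exact on (4.1). At most $(1-c_0/4)M$ of them are positive. By (2.8), the step changes $\|g\|_w$ by at most $C\sqrt{N\theta/M}\,|g|_\theta$.

Repeat until at most $n$ weights are positive, and add nodes of weight zero if necessary. The values of $M$ decrease geometrically and all exceed $n$. Hence Lemma 4 applies with $\beta=0$ and $\alpha=C\sqrt{N\theta/n}\le C\sqrt\theta$. It gives

$$\delta^2\le CN\theta\le2C\tau_{N/2}\le2C\tau_{c\sqrt n}.$$

The last assertion follows from Proposition 1(iv). ∎

The index $\sqrt n$ entered through the number of products in (4.1). The next theorem shows that it is unavoidable.

**Theorem 3.** *Let $\lambda_1\ge\lambda_2\ge\dots>0$ be summable, and let $n\ge1$. There is a continuous kernel on $[0,1]$, with Lebesgue measure, having these eigenvalues and trigonometric eigenfunctions, such that every design with $n$ nodes has*

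$$\delta^2\ge\tau_{18\sqrt n}/72 .$$

*If in addition $\lambda_\nu\le A\nu^{-2}$ and the errors are independent standard normal, then every such design has $\Delta^2\ge c(A)\,\tau_{18\sqrt n}$, where $c(A)>0$.*

**Proof.** Let $L=\lceil2\sqrt n\rceil\le3\sqrt n$. Define frequencies by $q_k=k$ for $k\le2L$ and $q_{2L+b}=(b+1)L+1$ for $b\ge1$. Put

$$\phi_{2k-1}(t)=\sqrt2\cos2\pi q_kt,\qquad\phi_{2k}(t)=\sqrt2\sin2\pi q_kt,\qquad Q=\sum\lambda_\nu\,\phi_\nu\otimes\phi_\nu .$$

Write $\theta=\lambda_{4L}$ and $\ell_b=\lambda_{4L+2b}$. Let $W$ be the subspace of $\mathcal H_Q$ on which $g_\nu=0$ for $\nu\le2L$. Given a design, let $\alpha$ be the supremum of $|\|g\|_w-\|g\||$ over the unit ball of $W$. Since $\delta^2\ge n\alpha^2$, it suffices for the first assertion to show that

$$n\alpha^2\ge\tau_{6L}/72.\tag{4.2}$$

Suppose first that $\alpha>\sqrt\theta$. Choose a node with $w_j\ge1/n$. Let $g$ be proportional to $\sum_{\nu>4L}\lambda_\nu\phi_\nu(t_j)\phi_\nu$, with $\|g\|_Q=1$. Then $g(t_j)^2\ge2\sum_b\ell_b\ge\tau_{6L}$ and $\|g\|\le\sqrt\theta<\alpha$. Hence $\sqrt{\tau_{6L}/n}\le\|g\|_w\le2\alpha$, which gives (4.2).

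Suppose next that $\alpha\le\sqrt\theta$. On $W$,

$$|\mathcal E(g,g)|\le2\alpha\|g\|\,\|g\|_Q+\alpha^2\|g\|_Q^2\le\alpha\sqrt\theta\,\big(\|g\|^2/\theta+2\|g\|_Q^2\big).$$

The last bracket is a squared Hilbert norm, so the bound extends to the sesquilinear form on the complexification of $W$. For $L<k\le2L$, the function $e^{2\pi ikt}$ has squared norm at most $3/\theta$. A finite sum $\sum_ba_be^{2\pi iq_{2L+b}t}$ has squared norm at most $3\sum|a_b|^2/\ell_b$. Pair these two functions and optimize over the $a_b$. With $\hat w(q)=\sum_jw_je^{2\pi iqt_j}$, the result is

$$\sum_{b\ge1}\ell_b\,|\hat w(q_{2L+b}-k)|^2\le9\alpha^2 .$$

As $k$ runs from $L+1$ to $2L$, the difference $q_{2L+b}-k$ runs through the integers in $((b-1)L,bL]$. Let $s_b$ be the sum of $|\hat w(q)|^2$ over these integers. Summing over $k$ gives

$$\sum_b\ell_bs_b\le9L\alpha^2.\tag{4.3}$$

We bound the left side from below by a classical positivity argument; compare [15]. The Fejér kernel $F_p$ of degree $p$ is nonnegative, and $F_p(0)=p+1$. Hence

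$$1+2\sum_{q=1}^p|\hat w(q)|^2\ge\sum_{j,k}w_jw_kF_p(t_j-t_k)\ge(p+1)\sum w_j^2\ge\frac pn .$$

Since $L^2\ge4n$, it follows that $s_1+\dots+s_B\ge BL/(4n)$ for all $B\ge L$. The $\ell_b$ are nonincreasing, so summation by parts gives

$$\sum_b\ell_bs_b\ge\frac L{4n}\sum_{b\ge L}\ell_b\ge\frac L{8n}\tau_{6L}.$$

With (4.3) this proves (4.2).

For the second assertion, choose $g\in W$ with $\|g\|_Q=1$ such that $a=\sqrt n\|g\|$ and $a'=\sqrt n\|g\|_w$ differ by at least $\sqrt n\,\alpha/2$. Note that $a^2\le n\lambda_{2L}\le A$.

Let $\Phi$ be the normal distribution function. The laws under $0$ and under $g$ are at total variation distance $2\Phi(a/2)-1$ in (1.3), and $2\Phi(a'/2)-1$ in (1.2). Randomization cannot increase total variation, so these two numbers differ by at most $2\Delta$. Hence $\Delta\ge c'(A)\min(1,|a-a'|)$ for some $c'(A)>0$. Now use (4.2) and $\tau_{6L}\le2A$. ∎

Consider in particular $\lambda_\nu\asymp\nu^{-2m}$ with $m\ge1$, the case studied in [25], and standard normal errors. The best Le Cam distance that weighted designs can guarantee for all such kernels has exact order $n^{-(2m-1)/4}$. Thus nonlinear or randomized processing of the data does not improve on the worst-case order achieved by a rotation.

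The kernels in Theorem 3 have $\rho_N\le2N$. So the first rate in Theorem 1(c) is also best possible over its class, for $A\ge2$. We do not know whether the logarithm at $m=3/2$ is needed.

## 5. Other methods.

*Equally spaced nodes* are excellent for periodic Sobolev kernels, where a rotation achieves error $O(n^{1/2-m})$ [22]. For other kernels with the same eigenvalues they can fail completely. Let

$$Q(s,t)=\sum_{k\ge1}2k^{-2m}\cos\big(2\pi k!\,(s-t)\big).$$

This kernel is continuous and periodic, with $\lambda_\nu\asymp\nu^{-2m}$. For $n=k!$, the eigenfunction $\sqrt2\sin(2\pi k!\,t)$ vanishes at every node $j/n$. Hence $\delta\ge\sqrt{k!}\,k^{-m}\to\infty$ along this sequence. Theorem 1(b) provides other equally weighted nodes for the same kernel with $\delta\to0$.

*Independent random nodes* from $\mu$, with equal weights, do not give $\delta\to0$ in probability for any bounded kernel. One of $\phi_1$, $\phi_2$ and $\phi_1+\phi_2$ has a nonconstant square. For that function, $\sqrt n(\|g\|_w-\|g\|)$ has a nondegenerate normal limit. This does not exclude equivalence by other transformations, and Reiß [22] gives one for Sobolev classes on a cube.

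*Weighted least squares* at the nodes of Dolbeault, Krieg and Ullrich [8] recovers $g$ from exact data with squared $\mathcal L_2$ error at most $Cn^{-1}\tau_{cn}\|g\|_Q^2$. That map is not orthogonal in general, so it changes the covariance of the errors. Theorems 2 and 3 determine the worst-case cost of keeping the errors white by a rotation: the tail of the eigenvalues must be summed from order $\sqrt n$ instead of order $n$.

Our constants are large, and the proofs give no efficient way to find the nodes. Finding one remains open.

## REFERENCES

[1] E. Akbas and S. Sra, Boolean small-ball inequalities for discrepancy theory, preprint (2026).

[2] W. Banaszczyk, Balancing vectors and Gaussian measures of n-dimensional convex bodies, Random Structures Algorithms 12 (1998), 351–360.

[3] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012), 1704–1721.

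[4] V. I. Bogachev, Gaussian Measures, Amer. Math. Soc. (1998).

[5] L. D. Brown and M. G. Low, Asymptotic equivalence of nonparametric regression and white noise, Ann. Statist. 24 (1996), 2384–2398.

[6] L. Cavalier, Nonparametric statistical inverse problems, Inverse Problems 24 (2008), 034004.

[7] M. B. Cohen, J. Nelson and D. P. Woodruff, Optimal approximate matrix product in terms of stable rank, Proc. ICALP (2016).

[8] M. Dolbeault, D. Krieg and M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, Appl. Comput. Harmon. Anal. 63 (2023), 113–134.

[9] O. Friedland and P. Youssef, Approximating matrices and convex bodies, Int. Math. Res. Not. (2019), 2519–2537.

[10] C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, Open Syst. Inf. Dyn. 3 (1995), 345–356.

[11] M. Fukushima, Y. Oshima and M. Takeda, Dirichlet Forms and Symmetric Markov Processes, 2nd ed., de Gruyter (2011).

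[12] S. Guo, E. X. Fang and J. Lu, Vector balancing via directional total variation, preprint (2026).

[13] T. Jahn and M. Kirilin, Convergence of generalized cross-validation with applications to ill-posed integral equations, arXiv:2506.14558.

[14] S. R. Karingula and S. Lovett, An elementary proof of the Komlós conjecture, preprint (2026).

[15] D. Krieg and J. Vybíral, New lower bounds for the integration of periodic functions, J. Fourier Anal. Appl. 29 (2023).

[16] M. Kroll, Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise, arXiv:2508.21656.

[17] H. Li and F. Werner, Empirical risk minimization as parameter choice rule for general linear regularization methods, arXiv:1703.07809.

[18] E. H. Lieb, On the lowest eigenvalue of the Laplacian for the intersection of two domains, Invent. Math. 74 (1983), 441–448.

[19] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, Ann. of Math. 182 (2015), 327–350.

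[20] S. Nitzan, A. Olevskii and A. Ulanovskii, Exponential frames on unbounded sets, Proc. Amer. Math. Soc. 144 (2016), 109–118.

[21] V. Reis and T. Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, Proc. SODA (2020).

[22] M. Reiß, Asymptotic equivalence for nonparametric regression with multivariate and random design, Ann. Statist. 36 (2008), 1957–1982.

[23] T. Rothvoss, Constructive discrepancy minimization for convex sets, SIAM J. Comput. 46 (2017), 224–234.

[24] T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014), 139–145.

[25] G. Wahba, Practical approximate solutions to linear operator equations when the data are noisy, Technical Report 430, Department of Statistics, University of Wisconsin (1975); SIAM J. Numer. Anal. 14 (1977), 651–667.
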